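# Prediction Under Imperfect Models: An Agnostic Theory of Approximate MDL

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximate Minimum Description Length (MDL) predictor forecasts each symbol with a model that minimizes $\lambda\cdot L(\text{model})+L(\text{data}\mid\text{model})$ up to a slack $C$. Li, Mao, Teng and Yang (2026) bounded its cumulative expected squared error by $O(\lambda2^{C/\lambda}/w_\mu)$ for $\lambda\ge1$, provided that the true environment $\mu$ belongs to the model class with weight $w_\mu$. They left the agnostic case open. We remove the assumption and determine the cost of removing it. Let $\mu$ be arbitrary and let $\nu$ be any model in the class. For fixed $\lambda$, the error is $O(\lambda2^{C/\lambda}B/w_\nu)$, where $B=\sup_A\mu(A)/\nu(A)^{1/\lambda}$ and $A$ ranges over events. When $\lambda$ is tuned from the data, the error up to any time $T$ is $O((1+C+D_T)/w_\nu)$, where $D_T$ is the Kullback–Leibler divergence of $\mu$ from $\nu$ over $T$ steps. The tuning rule knows none of these quantities, and it tolerates growing slack. Both infinite-horizon bounds are tight up to absolute constants for *every* pair $(\mu,\nu)$, in the worst case over the rest of the class. In the realizable case, we strengthen the earlier theorem from the mean to the $L^\lambda$ norm of the Hellinger error. Over the universal class, self-tuned MDL with any sublinear slack has vanishing average error on every stationary source, computable or not.

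## 1 Introduction

Two-part MDL chooses the model that gives the shortest joint encoding of itself and the data (Rissanen, 1978). Repeating this choice after each observation produces a sequential predictor. Poland and Hutter (2005) proved that its total expected squared error is finite on every countable class containing the true environment.

Li, Mao, Teng and Yang (2026) showed that the minimization need not be exact: a fixed additive optimization error changes the bound only by a constant factor. Their theorem keeps a second idealization, namely that one of the models is exactly right. It gives no guarantee for a coin whose bias differs slightly from every bias in the class. Even the class of all computable measures omits almost every coin. The conclusion of their paper names the agnostic setting as an open direction.

### 1.1 Our contributions

We study the following question.

*How far from the model class can the environment be before approximate MDL stops predicting reliably, and how does the answer depend on regularization?*

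Let $\mathcal M$ be a countable class of probability measures on infinite sequences, with positive weights satisfying $\sum_{\kappa\in\mathcal M}w_\kappa\le1$. Throughout, $\log$ has base 2. The score of a model $\kappa$ on a history $x$, and the optimal score, are

$$L_\lambda(\kappa;x):=\lambda\log\frac1{w_\kappa}+\log\frac1{\kappa(x)},\qquad \mathrm{OPT}_\lambda(x):=\inf_{\kappa\in\mathcal M}L_\lambda(\kappa;x).$$

An *approximate MDL predictor with slack $C$* selects, at each history $x$, a model $\kappa$ with

$$L_\lambda(\kappa;x)\le \mathrm{OPT}_\lambda(x)+C, \tag{1}$$

and predicts $\kappa(\cdot\mid x)$. Let $S_T$ be its expected cumulative squared error up to time $T$. Theorem 3.1 of Li et al. (2026) states that

$$S_\infty\le336\,\lambda\,2^{C/\lambda}\,w_\mu^{-1}\qquad\text{if }\mu\in\mathcal M\text{ and }\lambda\ge1. \tag{2}$$

Here $\mu$ is an arbitrary measure, and our bounds refer to an arbitrary *comparator* $\nu\in\mathcal M$.

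**Summary of main results.**

- *Fixed regularization.* Bound (2) extends to all $\mu$, with $w_\mu^{-1}$ replaced by $B/w_\nu$, where $B=\sup_A\mu(A)/\nu(A)^{1/\lambda}$ (Theorem 3.1). The error is finite in every class containing $\nu$ if and only if $B<\infty$ (Proposition 3.1). A finite Rényi divergence of order $\lambda/(\lambda-1)$ suffices, and no smaller order does. The same theorem controls all moments up to order $\lambda$, which improves (2) even when $\mu\in\mathcal M$.
- *Self-tuned regularization.* A parameter-free choice of $\lambda$ gives
$$S_T=O\Big(\inf_{\nu\in\mathcal M}\frac{1+C+D_T(\mu\|\nu)}{w_\nu}\Big)$$
for all $\mu$ and $T$ (Theorem 4.1). For $\mu\in\mathcal M$ this matches (2) at its best $\lambda$, without knowledge of $C$ and with exponential tails. The theorem also covers history-dependent slack and multiplicative approximation.
- *Optimality and necessity of tuning.* No choice of $\lambda$ improves the order of the infinite-horizon bound for any pair $(\mu,\nu)$ (Proposition 4.2). No schedule for $\lambda$ fixed in advance attains it (Proposition 4.3).

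In the table, $\Theta$ refers to the worst case over valid selections and over classes containing $\nu$ with weight $w_\nu\le1/3$. It holds separately for each pair $(\mu,\nu)$.

| Regularization | Environment | Cumulative error $S_\infty$ |
|---|---|---|
| $\lambda=1$, exact (Poland and Hutter, 2005) | $\mu\in\mathcal M$ | $O(1/w_\mu)$ |
| Fixed $\lambda\ge1$ (Li et al., 2026) | $\mu\in\mathcal M$ | $O(\lambda2^{C/\lambda}/w_\mu)$ |
| Fixed $\lambda\ge1$ (Section 3) | arbitrary | $\Theta(\lambda2^{C/\lambda}B/w_\nu)$ |
| Self-tuned (Section 4) | arbitrary | $\Theta((1+C+D_\infty)/w_\nu)$ |
| Any predetermined schedule (Section 4) | some $\mu$ with $D_\infty<\infty$ | $+\infty$ |

### 1.2 Related work

The closest work is Li et al. (2026). From it we take the decomposition of the error by selected model, and the idea of restarting the analysis when a model first becomes competitive. Our lower bounds develop their construction, and an earlier one of Poland and Hutter (2005), in which false models take turns making errors. Milovanov (2024) bounded the error of strongly regularized universal MDL along individual random sequences, and Lemma B.1 follows the pattern of his argument. The Hellinger supermartingale in Lemma A.1 is classical; see Vovk (1987) and Hutter and Muchnik (2007). These MDL results all assume realizability.

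A second line of work treats misspecification for independent samples. Barron and Cover (1991) and Zhang (2006) bound the estimation risk of MDL by the index of resolvability. Such arguments control the fit on past data. For arbitrary processes this does not control the next prediction, because a model can fit the past perfectly and err at the moment it is selected. Grünwald and Langford (2007) showed that MDL can be inconsistent in agnostic classification, and Zhu and Srebro (2025) analyzed this failure along the regularization path. Learning the regularization strength from sequential predictive performance is the idea behind the safe Bayesian of Grünwald (2012).

A third line supplies the parts of our tuning rule. Its weight update is Soft-Bayes (Orseau, Lattimore and Legg, 2017). Its analysis uses the robust test statistic of Suresh (2020), and Lemma B.2 is a variant of his bound on the mean of that statistic.

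Finally, the Bayes mixture over the whole class has error $O(D_T+\log(1/w_\nu))$. Our lower bounds show that the larger factor $1/w_\nu$ is inherent to MDL selection. Li and Teng (2026) and Suwandi (2026) study predictors that approximate the Bayes mixture in population log loss, which is a different notion of approximation.

## 2 Preliminaries: prediction error and misspecification

Let $\mathcal X$ be a finite alphabet with at least two symbols. A *history* is a finite string, and $y\preceq x$ means that $y$ is a prefix of $x$. For a probability measure $\kappa$ on $\mathcal X^\infty$, let $\kappa(x)$ be the probability of the prefix $x$. For a prefix-free set $\Pi$ of histories, let $\kappa(\Pi):=\sum_{x\in\Pi}\kappa(x)$. Conditional distributions at histories of probability zero are fixed arbitrarily. The data $X_1X_2\cdots$ are drawn from $\mu$, and all probabilities, expectations and norms $\|\cdot\|_{L^r}$ refer to $\mu$. We abbreviate $\kappa_t:=\kappa(\cdot\mid X_{<t})$.

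**Cumulative prediction error.** The Hellinger distance $h$ is the metric given by $h^2(p,q):=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\le2$. For predictions $\rho_1,\rho_2,\dots$ and $T\le\infty$, put

$$H_T:=\sum_{t\le T}h^2(\mu_t,\rho_t),\qquad \Sigma_T:=\sum_{t\le T}\|\mu_t-\rho_t\|_2^2,\qquad S_T:=\mathbb E\,\Sigma_T .$$

The positive and negative parts of $p-q$ have the same mass $\frac12\|p-q\|_1$, which is at most $h(p,q)$ by Cauchy–Schwarz. Hence

$$\Sigma_T\le2H_T. \tag{3}$$

We prove upper bounds for $H_T$ and lower bounds for $\Sigma_T$, so each result applies to both.

**Definition 2.1 (Measures of Misspecification).** For $r,\lambda\ge1$ and finite $T$, let

$$B^T_{r,\lambda}(\mu\|\nu):=\max_{A\subseteq\mathcal X^T,\ \mu(A)>0}\frac{\mu(A)^{1/r}}{\nu(A)^{1/\lambda}},\qquad D_T(\mu\|\nu):=\mathbb E\log\frac{\mu(X_{1:T})}{\nu(X_{1:T})}.$$

Both are nondecreasing in $T$, and $T=\infty$ denotes the limit. Note that $B^T_{r,\lambda}\ge1$. The quantity $B$ of the introduction is $B^\infty_{1,\lambda}$. The Rényi divergences of order $1<\alpha<\infty$ and of order $\infty$ are

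$$R_\alpha(\mu\|\nu):=\sup_T\frac1{\alpha-1}\log\sum_{x\in\mathcal X^T}\mu(x)^\alpha\nu(x)^{1-\alpha},\qquad R_\infty(\mu\|\nu):=\sup_{x}\log\frac{\mu(x)}{\nu(x)},$$

where only histories with $\mu(x)>0$ are included.

We use Ville's inequality: the supremum of a nonnegative supermartingale that starts at 1 exceeds $y$ with probability at most $1/y$.

**The universal class.** The class $\mathcal M_U$ consists of the measures on $\{0,1\}^\infty$ whose prefix probabilities can be computed to any precision. Its weights are $2^{-K(\kappa)}$, where $K$ is prefix complexity on a fixed reference machine.

## 3 Prediction guarantees and the misspecification threshold under fixed regularization

This section states the results for fixed $\lambda$. Appendix A contains the proofs.

**Robustness to misspecification: an upper bound.**

**Theorem 3.1 (Agnostic Robustness under Fixed Regularization).** *Let $C\ge0$ and $1\le r\le\lambda$. For every weighted class, every environment $\mu$, every $\nu\in\mathcal M$ and every $T\le\infty$, each approximate MDL predictor with slack $C$ satisfies*

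$$\|H_T\|_{L^r}\le4\lambda\,2^{C/\lambda}\,\frac{B^T_{r,\lambda}(\mu\|\nu)}{w_\nu}.$$

**Proof idea of Theorem 3.1.** A selected model $\kappa$ must be competitive with $\nu$. This gives no pointwise lower bound on $\kappa/\mu$, but it does bound $\mu(\Pi)$ by a power of $\kappa(\Pi)$ for every prefix-free set $\Pi$ on which $\kappa$ is selected. Sorting $\Pi$ by likelihood ratio turns these inequalities into a lower bound on the affinity $\sum_{x\in\Pi}\sqrt{\mu(x)\kappa(x)}$. The affinity decays exponentially in the error accumulated since $\kappa$ was first selected. Comparing the two estimates shows that the error due to $\kappa$ has $L^r$ norm at most a multiple of $w_\kappa$. These norms can be summed over the class.

Taking $\nu=\mu$ and $r=\lambda$ gives $B^\infty_{r,\lambda}=1$. With (3) and Markov's inequality, we obtain a strengthening of (2).

**Corollary 3.1 (The Realizable Case).** *If $\mu\in\mathcal M$, then*

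$$S_\infty\le\|\Sigma_\infty\|_{L^\lambda}\le8\lambda\,2^{C/\lambda}w_\mu^{-1}.$$

*In particular, $\Sigma_\infty\le8\lambda\,(2^C/\delta)^{1/\lambda}w_\mu^{-1}$ with probability at least $1-\delta$.*

**Sharpness of the upper bound.** The converse holds for each environment and each comparator.

**Proposition 3.1 (Matching Lower Bound for Every Pair).** *Fix any measures $\mu,\nu$, any $r,\lambda\ge1$, $C\ge0$ and $0<w\le1/3$. Consider the weighted classes that contain $\nu$ with weight $w$.*

*(a) The supremum of $\|\Sigma_\infty\|_{L^r}$, over these classes and over predictors with slack $C$, is at least*

$$\frac1{81}\,\lambda\,2^{C/\lambda}\,\frac{B^\infty_{r,\lambda}(\mu\|\nu)}{w}.$$

*(b) If $B^\infty_{r,\lambda}(\mu\|\nu)=\infty$, then one of these classes has an exact MDL predictor with $\|\Sigma_\infty\|_{L^r}=\infty$.*

If $\mu=\nu$ is the fair coin and $r>\lambda$, then $B^\infty_{r,\lambda}=\infty$. So the moment in Corollary 3.1 cannot be raised.

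**The misspecification threshold.** Measured in the appropriate divergence, modeling error enters the bound in the same way as optimization error.

**Corollary 3.2 (The Critical Rényi Order).** *Let $\alpha=\lambda/(\lambda-1)$, with $\alpha=\infty$ for $\lambda=1$. Every approximate MDL predictor with slack $C$ satisfies*

$$S_\infty\le8\lambda\inf_{\nu\in\mathcal M}\frac{2^{(C+R_\alpha(\mu\|\nu))/\lambda}}{w_\nu}.$$

*Conversely, exact MDL can have $S_\infty=\infty$ even though some $\nu\in\mathcal M$ has $R_a(\mu\|\nu)<\infty$ for all $1<a<\alpha$.*

*Remark 3.1.* Misspecification separates $\lambda=1$ from every $\lambda>1$. Let $\nu$ be the fair coin, and let $\mu$ generate independent bits with $\mathbb P(X_t=1)=\frac12(1+\frac1{t+1})$. Every Rényi divergence of finite order is finite, because $\sum t^{-2}$ converges. The likelihood ratio is unbounded, because $\sum t^{-1}$ diverges. Thus each $\lambda>1$ gives finite expected error in every class containing the fair coin, whereas $\lambda=1$ gives infinite expected error in one such class.

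## 4 Self-tuned regularization guarantees agnostic prediction

For fixed $\lambda$, a finite Kullback–Leibler divergence does not ensure finite error. We now let the predictor choose $\lambda$, and we also weaken the requirement on the optimizer. Appendix B contains the proofs.

**Definition 4.1 (Approximate Optimizer).** Let $\varepsilon\ge0$ and let $C(\cdot)$ be any nonnegative function of the history. An *$(\varepsilon,C)$-optimizer* returns, for each $x$ and $\lambda\ge1$, a model $\sigma_\lambda(x)$ with

$$L_\lambda(\sigma_\lambda(x);x)\le(1+\varepsilon)\,\mathrm{OPT}_\lambda(x)+C(x). \tag{4}$$

**The self-tuned predictor.** For $j\ge1$ put $\lambda_j:=2^{j+1}$ and $\pi_{1,j}:=2^{-j}$. Call $j$ *active* at time $t$ if $2^{j-1}\le t$. Step $t$ has three parts.

1. For each active $j$, let $p_{t,j}$ be the next-symbol distribution of the model $\sigma_{\lambda_j}(X_{<t})$. Let $q_t$ be the average of these distributions with weights proportional to $\pi_{t,j}$.
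2. Select the least active $j$ that minimizes $h(p_{t,j},q_t)$, and predict $\rho_t:=p_{t,j}$.
3. Observe $X_t$. For each active $j$, set
$$\pi_{t+1,j}:=\pi_{t,j}\,\frac{q_t(X_t)+p_{t,j}(X_t)}{2q_t(X_t)},$$
reading the fraction as 1 if $q_t(X_t)=0$. Inactive weights stay unchanged.

Every prediction therefore comes from a single approximate MDL minimizer. The rule calls the optimizer $\lfloor\log t\rfloor+1$ times at step $t$. It uses only the next-symbol distributions of the returned models.

Let $\mathrm{Ent}_T(\mu)$ be the Shannon entropy of $X_{1:T}$, and define

$$G_T(\nu):=\max_{0\le n<T}\Big[C(X_{1:n})+\log\frac{\mu(X_{1:n})}{\nu(X_{1:n})^{1+\varepsilon}}\Big]\ge0,\qquad \bar C_T:=\mathbb E\max_{0\le n<T}C(X_{1:n}).$$

**Theorem 4.1 (Agnostic Prediction under Self-Tuned Regularization).** *Fix any weighted class, environment $\mu$ and $(\varepsilon,C)$-optimizer. There is a random variable $\zeta\ge0$ with $\mathbb P(\zeta>u)\le3\cdot2^{-u}$ such that, almost surely, the self-tuned predictor satisfies*

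$$H_T\le420\,\frac{G_T(\nu)+4\zeta+4}{w_\nu^{1+\varepsilon}}\qquad\text{for all }T\ge1\text{ and all }\nu\in\mathcal M. \tag{5}$$

*Consequently,*

$$\mathbb E H_T\le420\inf_{\nu\in\mathcal M}\frac{21+\bar C_T+(2+\varepsilon)D_T(\mu\|\nu)+\varepsilon\,\mathrm{Ent}_T(\mu)}{w_\nu^{1+\varepsilon}}. \tag{6}$$

**Proof idea of Theorem 4.1.** We bound the error of every fixed $\lambda\ge4$ along the realized sequence, using one random variable for all $\lambda$, $T$ and $\nu$. The bound is of order $\lambda/w_\nu^{1+\varepsilon}$ once $\lambda$ exceeds $G_T(\nu)+4\zeta$. This threshold depends on $\mu$ and cannot be observed. However, the weight update makes the tuned predictor competitive with the best grid value in hindsight. The comparison is made in Hellinger distance, because the selected models may have infinite log loss.

If the class and the slack are known, $\lambda$ can be chosen before the optimizer is called. The protocol is then that of (1), with one call per step.

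**Proposition 4.1 (One Call Suffices for Known Slack).** *For every weighted class and constant $C\ge0$, there is a function $x\mapsto\lambda(x)$ with the following property. Every predictor that satisfies (1) with $\lambda=\lambda(x)$ obeys (6), with $\varepsilon=0$ and $\bar C_T=C$, for all $\mu$ and $T$.*

**Universal induction beyond computable environments.** Li et al. (2026) showed that multiplicative approximation can cause error that does not vanish. With tuning, the long-run average error is at most proportional to $\varepsilon$.

**Corollary 4.1.** *There is a constant $c$, depending only on the reference machine, such that the self-tuned predictor over $\mathcal M_U$ has the following properties.*

*(a) If $\varepsilon=0$ and $\mu$ is a time-homogeneous Markov source of order $k$ with arbitrary real parameters, then $S_T\le c\,(2^k\log(T+1)+\bar C_T)$.*

*(b) If $0\le\varepsilon\le1$, $\bar C_T=o(T)$ and $\mu$ is any stationary source, then $\limsup_TS_T/T\le c\,\varepsilon$.*

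**Optimality and necessity of tuning.** An optimizer that gives the same answer for all $\lambda$ defeats every tuning rule at once.

**Proposition 4.2 (Matching Lower Bound for Every Pair).** *Fix any measures $\mu,\nu$, a constant $C\ge0$ and $0<w\le1/2$. Each statement below holds for some finite class containing $\nu$ with weight $w$, and some predictor that satisfies (1) for all $\lambda$ simultaneously.*

*(a) $S_\infty\ge\big(1+C+D_\infty(\mu\|\nu)\big)/(54w)$.*

*(b) If $\frac1n\log\frac{\mu(X_{1:n})}{\nu(X_{1:n})}\to d>0$ almost surely, then $\liminf_T\Sigma_T/T\ge\frac19\min\{1,\frac d{3w}\}$ almost surely.*

**Proposition 4.3 (Predetermined Schedules Fail).** *Fix any sequence $\lambda(1),\lambda(2),\ldots\ge1$. There are a weighted class, a model $\nu$ in it and an environment with $D_\infty(\mu\|\nu)<\infty$ for which an exact MDL predictor using $\lambda(t)$ at time $t$ has $S_\infty=\infty$.*

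## 5 Conclusion

The finite-error guarantee for approximate MDL does not require realizability. For fixed $\lambda$, it holds in every class containing $\nu$ exactly when $\mu(A)=O(\nu(A)^{1/\lambda})$ uniformly over events. For tuned $\lambda$, the corresponding condition is finite Kullback–Leibler divergence, and the error is linear in both the divergence and the slack.

The lower bounds choose the competing models adversarially, so particular classes, including the universal one, may admit smaller bounds. We have not optimized the constants, and we do not know whether the exponent $1+\varepsilon$ in (6) is necessary. We also do not know whether one optimizer call per step suffices when the class is accessible only through the optimizer.

## A Proofs for fixed regularization: prediction guarantees and the misspecification threshold

### A.1 Proof of Theorem 3.1

For a measure $\kappa$ and a history $z$, write $d_\kappa(z):=h^2(\mu(\cdot\mid z),\kappa(\cdot\mid z))$. Define

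$$F_\kappa(x):=\sqrt{\mu(x)\kappa(x)}\;\exp\Big(\frac12\sum_{z\prec x}d_\kappa(z)\Big),$$

where the sum is over proper prefixes of $x$.

**Lemma A.1 (Hellinger Supermartingale).** *If $\Pi$ is a finite prefix-free set of extensions of $y$, then $\sum_{x\in\Pi}F_\kappa(x)\le F_\kappa(y)$. Moreover, $F_\kappa(X_{1:n})/\mu(X_{1:n})$ is a nonnegative supermartingale that starts at 1.*

*Proof.* Since $\sum_a\sqrt{p_aq_a}=1-h^2(p,q)/2$,

$$\sum_aF_\kappa(xa)=F_\kappa(x)\,e^{d_\kappa(x)/2}\,\big(1-d_\kappa(x)/2\big)\le F_\kappa(x).$$

Induction on the depth of $\Pi$ gives the first claim. Dividing by $\mu(x)$ gives the second. □

The next lemma converts a comparison of $\mu$ and $\kappa$ on sets into a tail bound for the error.

**Lemma A.2 (Tail Bound for One Model).** *Let $b>0$, $0<\theta\le1$ and $\gamma:=1+1/\theta$. Let $E$ be a finite set of histories of positive $\mu$-probability, and suppose that*

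$$\mu(\Pi)\le b\,\kappa(\Pi)^\theta\qquad\text{for every prefix-free }\Pi\subseteq E. \tag{7}$$

*Then $N:=\sum_t\mathbf 1\{X_{<t}\in E\}\,d_\kappa(X_{<t})$ satisfies $\mathbb P(N>s)\le b\min\{1,e^{1-s/\gamma}\}$ for all $s\ge0$.*

*Proof.* Let $\Pi_0$ be the set of prefix-minimal elements of $E$. By (7), $\mathbb P(N>0)\le\mu(\Pi_0)\le b$.

Fix $s\ge0$. Let $\Pi$ consist of the prefix-minimal $x\in E$ with $\sum_{z\in E,\,z\preceq x}d_\kappa(z)>s$. Then $p:=\mu(\Pi)=\mathbb P(N>s)$. We bound $\mathrm{Aff}:=\sum_{x\in\Pi}\sqrt{\mu(x)\kappa(x)}$ from both sides.

**Step 1: Upper bound.** Each $x\in\Pi$ extends a unique $y\in\Pi_0$. Since $d_\kappa(x)\le2$, we have $\sum_{y\preceq z\prec x}d_\kappa(z)>s-2$. Apply Lemma A.1 at each $y$, and then Cauchy–Schwarz:

$$\mathrm{Aff}\le e^{1-s/2}\sum_{y\in\Pi_0}\sqrt{\mu(y)\kappa(y)}\le e^{1-s/2}\sqrt{\mu(\Pi_0)\,\kappa(\Pi_0)}\le e^{1-s/2}\sqrt b .$$

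**Step 2: Lower bound.** List $\Pi$ as $x^1,\dots,x^k$ in nondecreasing order of $\kappa/\mu$. Let $p_i:=\mu(x^1)+\dots+\mu(x^i)$ and $p_0:=0$. Applying (7) to the first $i$ elements gives

$$(p_i/b)^{\gamma-1}\le\sum_{l\le i}\kappa(x^l)\le p_i\,\frac{\kappa(x^i)}{\mu(x^i)}.$$

Since $\gamma\ge2$, the function $v\mapsto v^{\gamma/2-1}$ is nondecreasing. Hence

$$\mathrm{Aff}\ge b^{-(\gamma-1)/2}\sum_i(p_i-p_{i-1})\,p_i^{\gamma/2-1}\ge b^{-(\gamma-1)/2}\int_0^pv^{\gamma/2-1}\,dv=\frac2\gamma\,b^{-(\gamma-1)/2}p^{\gamma/2}.$$

**Step 3: Comparison.** The two bounds and the inequality $u\le e^{u-1}$ give

$$(p/b)^{\gamma/2}\le\frac\gamma2\,e^{1-s/2}\le e^{(\gamma-s)/2}.$$

Thus $p\le b\,e^{1-s/\gamma}$. □

*Proof of Theorem 3.1.* By monotone convergence we may take $T$ finite. We may also assume $B:=B^T_{r,\lambda}(\mu\|\nu)<\infty$. Put $\theta:=r/\lambda$. A prefix-free set $\Pi$ of histories shorter than $T$ determines an event in $\mathcal X^T$, so $\mu(\Pi)\le B^r\nu(\Pi)^\theta$.

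Let $E_\kappa$ be the set of histories of length less than $T$ and positive $\mu$-probability at which $\kappa$ is selected. For $x\in E_\kappa$, condition (1) implies

$$\nu(x)\le2^C(w_\kappa/w_\nu)^\lambda\,\kappa(x).$$

Therefore $E_\kappa$ satisfies (7) with $b_\kappa:=(B\,2^{C/\lambda}w_\kappa/w_\nu)^r$. Let $N_\kappa$ be the corresponding error, so that $H_T=\sum_\kappa N_\kappa$ almost surely.

If $\eta$ is a standard exponential variable, then $\gamma(1+\eta)$ exceeds $s$ with probability $\min\{1,e^{1-s/\gamma}\}$. Integrating the tail bound of Lemma A.2 and applying Minkowski's inequality gives

$$\|N_\kappa\|_{L^r}\le b_\kappa^{1/r}\,\gamma\,\big(1+\Gamma(r+1)^{1/r}\big)\le b_\kappa^{1/r}\Big(1+\frac\lambda r\Big)(1+r)\le4\lambda\,b_\kappa^{1/r}.$$

Here we used $\Gamma(r+1)\le r^r$ and $1\le r\le\lambda$. Summing over $\kappa$, with Minkowski's inequality and $\sum_\kappa w_\kappa\le1$, proves the theorem. □

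### A.2 Proof of Proposition 3.1 and Corollary 3.2

All our lower bounds use one construction. Each false model copies a base measure until it is selected. It then makes a constant error, which costs it at most one bit of likelihood.

**Lemma A.3 (Forcing Errors).** *Let $\mu$, $\nu$ and $(\beta_i)_{i\in I}$ be measures, where $\emptyset\ne I\subseteq\mathbb N$. Let $w,w_i>0$ satisfy $w+\sum_iw_i\le1$. Fix $C\ge0$ and a function $\lambda(x)\ge1$ of the history. There are*

- *a class consisting of $\nu$, with weight $w$, and distinct further models $\kappa^i$, with weights $w_i$, for $i$ in a subset of $I$;*
- *a predictor satisfying (1) with $\lambda=\lambda(x)$; and*
- *a set of bad histories, each labeled by one $i\in I$,*

*with the following properties. At each bad history the squared error is at least $1/9$. If $x$ is not bad and $\beta_i(x)>0$, then $\nu(x)>0$, and the number $n_i(x)$ of bad proper prefixes of $x$ labeled $i$ satisfies*

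$$n_i(x)>C+\lambda(x)\log\frac{w_i}w+\log\frac{\beta_i(x)}{\nu(x)}. \tag{8}$$

*Proof.* **Step 1: Construct the models.** We define the conditionals of all $\kappa^i$ by induction on the length of $x$. Write $\lambda=\lambda(x)$. Let $i$ be the least index that maximizes $w_i^\lambda\kappa^i(x)$. It exists because the weights are summable. Call $x$ bad, with label $i$, if this maximum is positive and at least $2^{-C}w^\lambda\nu(x)$.

At a bad history, select $\kappa^i$. Choose its conditional from the convex set

$$\{\tfrac12\beta_i(\cdot\mid x)+\tfrac12p:\ p\text{ a distribution on }\mathcal X\}.$$

This set has Euclidean diameter $1/\sqrt2$, so some point in it has squared distance at least $1/8$ from $\mu(\cdot\mid x)$. Uncountably many of its points therefore have squared distance at least $1/9$. Choose one that differs from $\nu(\cdot\mid x)$ and from every $\beta_l(\cdot\mid x)$.

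At a history that is not bad, select $\nu$. In both cases, each unselected $\kappa^l$ uses the conditional $\beta_l(\cdot\mid x)$.

**Step 2: Check validity.** At a bad history, the selected model is best among the $\kappa^l$, and its score exceeds that of $\nu$ by at most $C$. Elsewhere $\nu$ is an exact minimizer. A model selected at a bad history gives that history positive probability and has a conditional there that no other model shares. It is thus distinct from all the others. Discard the $\kappa^l$ that are never selected, which preserves (1).

**Step 3: Count the errors.** By construction, $\kappa^i(x)\ge2^{-n_i(x)}\beta_i(x)$ for every $i\in I$, including discarded indices. If $x$ is not bad and $\beta_i(x)>0$, then

$$0<w_i^\lambda\,2^{-n_i(x)}\beta_i(x)\le w_i^\lambda\kappa^i(x)<2^{-C}w^\lambda\nu(x).$$

Taking logarithms gives (8). □

Let $N_{\rm bad}$ be the number of bad prefixes of the data, so that $\Sigma_\infty\ge N_{\rm bad}/9$. Either $N_{\rm bad}=\infty$, or all sufficiently long prefixes are not bad. To bound $N_{\rm bad}$ from below, we may therefore apply (8) at arbitrarily long prefixes.

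*Proof of Proposition 3.1.* Suppose first that $\mu(x)>0=\nu(x)$ for some $x$. Apply Lemma A.3 with slack 0 and one false model of weight $w$ and base $\mu$. All extensions of $x$ with positive $\mu$-probability are bad, so both claims hold. From now on, assume that $\mu(x)>0$ implies $\nu(x)>0$.

**Part (a).** Fix $A\subseteq\mathcal X^n$ with $\mu(A)>0$, and put $z:=2^{C/\lambda}(w^{-1}-1)\,\nu(A)^{-1/\lambda}\ge2$. Use $m$ false models, each with weight $(1-w)/m$ and with base $\nu$ conditioned on $\{X_{1:n}\in A\}$. On this event, the right side of (8) equals $\lambda\log(z/m)$ at all prefixes of length at least $n$. Hence $N_{\rm bad}\ge m\lambda\log(z/m)$ there.

If $z\le4$, take $m=1$; concavity gives $\log z\ge\frac23(z-1)$. If $z>4$, take $m=\lfloor z/2\rfloor$; then $m\ge(z-1)/3$ and $\log(z/m)\ge1$. In both cases $\Sigma_\infty\ge\lambda(z-1)/27$ on the event. Since $w\le1/3$,

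$$z-1\ge2^{C/\lambda}(w^{-1}-2)\,\nu(A)^{-1/\lambda}\ge\frac{2^{C/\lambda}}{3w}\,\nu(A)^{-1/\lambda}.$$

Multiplying by $\mu(A)^{1/r}$ and taking the supremum over $A$ proves (a).

**Part (b).** For each $j\ge1$, choose a finite-horizon event $A_j$ with $\mu(A_j)^{1/r}\nu(A_j)^{-1/\lambda}\ge4^j$. Create

$$m_j:=\lfloor2^{-j}\nu(A_j)^{-1/\lambda}\rfloor\ge2^{-j-1}\nu(A_j)^{-1/\lambda}$$

false models, each with weight $w\,\nu(A_j)^{1/\lambda}$ and with base $\nu$ conditioned on $A_j$. The false models have total weight at most $w$. Apply Lemma A.3 to all of them, with $C=0$.

At long prefixes in $A_j$, the right side of (8) for a model of group $j$ is

$$\Big(1-\frac{\lambda(x)}\lambda\Big)\log\frac1{\nu(A_j)}\ge0 .$$

So $N_{\rm bad}\ge m_j$ on $A_j$, and $\|\Sigma_\infty\|_{L^r}\ge\mu(A_j)^{1/r}m_j/9\ge2^{j-1}/9$ for every $j$. This argument requires only $1\le\lambda(x)\le\lambda$, which we use again in Appendix B.3. □

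For a distribution $p=(p_k)_{k\ge1}$, let $\mu^p$ emit $0^{k-1}1$ with probability $p_k$ and continue with fair bits. Its density with respect to the fair coin is $2^kp_k$ on the sequences that begin with $0^{k-1}1$.

*Proof of Corollary 3.2.* Hölder's inequality with exponents $\alpha$ and $\lambda$ gives $\mu(A)\le2^{R_\alpha(\mu\|\nu)/\lambda}\nu(A)^{1/\lambda}$. The bound follows from Theorem 3.1 with $r=1$ and from (3).

For the converse, let $\nu$ be the fair coin and let $\mu=\mu^p$ with $p_k$ proportional to $k\,2^{-k/\lambda}$. The events $\{0^{k-1}1\}$ show that $B^\infty_{1,\lambda}=\infty$, so Proposition 3.1(b) applies. By Jensen's inequality, the sums defining $R_a$ are at most $\sum_kp_k^a2^{k(a-1)}$. This series converges when $a(1-1/\lambda)<1$, that is, when $a<\alpha$. □

## B Proofs for self-tuned regularization: agnostic prediction and its optimality

### B.1 Proof of Theorem 4.1

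Let $H_T^\lambda$ be the Hellinger error of the predictor that always uses $\sigma_\lambda$. Lemma B.1 bounds $H_T^\lambda$. Lemmas B.2 and B.3 compare the tuned predictor with it, and Lemma B.4 allows us to pass to expectations.

**Lemma B.1 (Pathwise Bound along the Regularization Path).** *There is a random variable $W\ge0$ with $\mathbb EW\le2$ such that, almost surely, for all $\lambda\ge4$, $T\ge1$ and $\nu\in\mathcal M$,*

$$H_T^\lambda\le\lambda\,2^{G_T(\nu)/\lambda}\,W^{4/\lambda}\,w_\nu^{-(1+\varepsilon)}.$$

*Proof.* Let $Y_\kappa:=\sup_nF_\kappa(X_{1:n})/\mu(X_{1:n})$. Lemma A.1 and Ville's inequality give $\mathbb E\sqrt{Y_\kappa}\le1+\int_1^\infty u^{-2}du=2$. Put $W:=\sum_\kappa w_\kappa\sqrt{Y_\kappa}$.

We may assume $G:=G_T(\nu)<\infty$. Suppose that $\sigma_\lambda$ returns $\kappa$ at some prefix of length less than $T$, and let $x$ be the longest such prefix. By (4),

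$$w_\kappa^\lambda\,\kappa(x)\ge2^{-C(x)}\big(w_\nu^\lambda\,\nu(x)\big)^{1+\varepsilon}\ge2^{-G}\,w_\nu^{(1+\varepsilon)\lambda}\,\mu(x).$$

The definition of $Y_\kappa$ now yields

$$\sum_{z\prec x}d_\kappa(z)\le\ln\frac{Y_\kappa^2\,\mu(x)}{\kappa(x)}\le\lambda\ln u_\kappa,\qquad u_\kappa:=\frac{2^{G/\lambda}\,w_\kappa\,Y_\kappa^{2/\lambda}}{w_\nu^{1+\varepsilon}}.$$

The prediction at $x$ adds at most 2. So $\kappa$ contributes at most $2+\lambda\ln u_\kappa\le\lambda(1+\ln u_\kappa)\le\lambda u_\kappa$ to $H_T^\lambda$. Finally, Hölder's inequality gives $\sum_\kappa w_\kappa Y_\kappa^{2/\lambda}\le W^{4/\lambda}$, because $4/\lambda\le1$ and $\sum_\kappa w_\kappa\le1$. □

**Lemma B.2.** *Let $m,p,q$ be distributions on $\mathcal X$, and let $f_a:=(q_a-p_a)/(q_a+p_a)$, with $0/0:=0$. Then*

$$\sum_am_af_a\le5h^2(m,p)-\tfrac14h^2(p,q).$$

*Proof.* Let $\Delta:=\sum_a(p_a+q_a)f_a^2$. Since $(\sqrt{p_a}+\sqrt{q_a})^2\ge p_a+q_a$, we have $\Delta\ge h^2(p,q)$. The identities $\sum_a(q_a+p_a)f_a=0$ and $\sum_a(q_a-p_a)f_a=\Delta$ give $\sum_ap_af_a=-\Delta/2$.

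Write $m_a-p_a=g_a^2+2g_a\sqrt{p_a}$, where $g_a:=\sqrt{m_a}-\sqrt{p_a}$. By $|f_a|\le1$ and Cauchy–Schwarz,

$$\sum_a(m_a-p_a)f_a\le h^2(m,p)+2h(m,p)\sqrt\Delta\le5h^2(m,p)+\Delta/4.$$

Adding $\sum_ap_af_a=-\Delta/2$ and using $\Delta\ge h^2(p,q)$ proves the claim. □

**Lemma B.3 (Competing with the Grid).** *There is a random variable $V\ge1$ with $\mathbb P(V>v)\le1/v$ such that, almost surely, for all $j$ and $T$, the self-tuned predictor satisfies*

$$H_T\le\tfrac12\lambda_j+99\,H_T^{\lambda_j}+18\ln(4^jV).$$

*Proof.* The update keeps the weights positive and preserves their sum, so $0<\pi_{t,j}\le1$. In particular, $q_t(a)=0$ implies $p_{t,j}(a)=0$ for all active $j$. For active $j$ we therefore have $\pi_{t,j}/\pi_{t+1,j}=1+f_{X_t}$, where $f$ is formed from $p=p_{t,j}$ and $q=q_t$ as in Lemma B.2.

Let $\sum'$ denote the sum over the times $t\le T$ at which $j$ is active. By Lemma B.2 with $m=\mu_t$, and by $1+u\le e^u$,

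$$M_{T,j}:=\frac{\pi_{1,j}}{\pi_{T+1,j}}\exp{\sum}'\Big(\tfrac14h^2(p_{t,j},q_t)-5h^2(\mu_t,p_{t,j})\Big)$$

is a nonnegative supermartingale in $T$ that starts at 1. So is $\sum_j2^{-j}M_{T,j}$. Let $V$ be the supremum of this sum; Ville's inequality gives its tail bound. From $M_{T,j}\le2^jV$ and $\pi_{1,j}/\pi_{T+1,j}\ge2^{-j}$ we obtain

$${\sum}'h^2(p_{t,j},q_t)\le20H_T^{\lambda_j}+4\ln(4^jV). \tag{9}$$

When $j$ is active, the choice of $\rho_t$ and the triangle inequality give

$$h(\mu_t,\rho_t)\le h(\mu_t,p_{t,j})+2h(p_{t,j},q_t).$$

Square this using $(a+2b)^2\le9a^2+\frac92b^2$, sum over the active times, and apply (9). The remaining times number fewer than $2^{j-1}$, so they contribute at most $2^j=\lambda_j/2$. □

Write $Z_n:=\mu(X_{1:n})/\nu(X_{1:n})$. Then $1/Z_n$ is a nonnegative supermartingale that starts at 1.

**Lemma B.4.** *For finite $T$, $\ \mathbb E\max_{0\le n\le T}\log Z_n\le2D_T(\mu\|\nu)+4$.*

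*Proof.* Assume $D_T<\infty$ and fix $a\ge0$. Condition on the first prefix of length $n\le T$ with $\log Z_n>a$. By Markov's inequality, $1/Z_T<2/Z_n$ with conditional probability at least $1/2$. Thus

$$\mathbb P\Big(\max_{n\le T}\log Z_n>a\Big)\le2\,\mathbb P(1+\log Z_T>a).$$

Integrating over $a$ bounds the expected maximum by

$$2\,\mathbb E(1+\log Z_T)_+=2\big(1+D_T+\mathbb E(1+\log Z_T)_-\big).$$

Finally, $\mathbb E(1+\log Z_T)_-=\int_0^\infty\mathbb P(1/Z_T>2^{1+a})\,da\le1/(2\ln2)<1$. □

*Proof of Theorem 4.1.* Put $\zeta:=\log\max\{1,V,W\}$. Lemmas B.1 and B.3 give $\mathbb P(\zeta>u)\le3\cdot2^{-u}$.

Fix a sequence on which both lemmas hold, and fix $T$ and $\nu$. We may assume that $\Lambda:=G_T(\nu)+4\zeta+4$ is finite. Since $\Lambda\ge4$, some $j$ satisfies $\Lambda\le\lambda_j\le2\Lambda$. Lemma B.1 gives

$$H_T^{\lambda_j}\le2\lambda_j\,w_\nu^{-(1+\varepsilon)}. \tag{10}$$

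Since $2j\le\lambda_j/2$ and $\zeta\le\lambda_j/4$, we also have $18\ln(4^jV)\le13(2j+\zeta)\le10\lambda_j$. By Lemma B.3,

$$H_T\le\big(\tfrac12+198+10\big)\lambda_j\,w_\nu^{-(1+\varepsilon)}\le420\,\Lambda\,w_\nu^{-(1+\varepsilon)}.$$

This is (5).

Next, $\mathbb E\zeta\le\log3+1/\ln2<3.1$. Since $\nu(X_{1:n})$ is nonincreasing in $n$,

$$G_T(\nu)\le\max_{n<T}C(X_{1:n})+\max_{n\le T}\log Z_n+\varepsilon\log\frac1{\nu(X_{1:T})}.$$

The last logarithm has mean $D_T+\mathrm{Ent}_T(\mu)$. Lemma B.4 therefore gives

$$\mathbb E\Lambda\le21+\bar C_T+(2+\varepsilon)D_T+\varepsilon\,\mathrm{Ent}_T(\mu), \tag{11}$$

which proves (6). □

### B.2 Proof of Proposition 4.1 and Corollary 4.1

*Proof of Proposition 4.1.* Let $\xi:=\sum_\kappa w_\kappa\kappa/\sum_\kappa w_\kappa$. At histories with $\xi(x)=0$, make all choices arbitrarily. If such a history has positive $\mu$-probability and length less than $T$, the right side of (6) is infinite.

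At any other history, the models satisfying (1) form a nonempty finite set for each $\lambda$, because their weights are bounded below. Let $\sigma_\lambda(x)$ be one whose prediction is farthest from $\xi(\cdot\mid x)$ in Hellinger distance. This defines a $(0,C)$-optimizer, with predictions $p_{t,j}$. Let $\lambda(x)$ be an active grid value for which this farthest distance is smallest.

Any predictor that satisfies (1) at $\lambda(x)$ has $h(\rho_t,\xi_t)\le h(p_{t,j},\xi_t)$ for all active $j$. Hence $h(\mu_t,\rho_t)\le h(\mu_t,p_{t,j})+2h(\mu_t,\xi_t)$. As in Lemma B.3, for every $j$,

$$H_T\le\tfrac12\lambda_j+9H_T^{\lambda_j}+\tfrac92\sum_{t\le T}h^2(\mu_t,\xi_t).$$

Define $\Lambda$ and $j$ as in the proof of Theorem 4.1, now with $\zeta:=\log\max\{1,W\}$. By (10), the first two terms total at most $37\Lambda/w_\nu$. Squared Hellinger distance is at most Kullback–Leibler divergence, so the chain rule and $\xi\ge w_\nu\nu$ give

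$$\mathbb E\sum_{t\le T}h^2(\mu_t,\xi_t)\le D_T(\mu\|\xi)\le D_T(\mu\|\nu)+\log\frac1{w_\nu}\le\frac{D_T(\mu\|\nu)+1}{w_\nu}.$$

Together with (11), this proves (6). □

*Proof of Corollary 4.1.* We use a mixture over Markov orders, following Ryabko (1988). Let $\nu^{(k)}$ emit $k$ fair bits and then apply Laplace's rule separately in each context of length $k$. The measure $\nu:=\sum_{k\ge0}2^{-k-1}\nu^{(k)}$ lies in $\mathcal M_U$, and its weight is a constant of the reference machine.

For every $\vartheta\in[0,1]$, Laplace's rule gives a string with $a$ ones and $b$ zeros the probability

$$\frac{a!\,b!}{(a+b+1)!}\ge\frac{\vartheta^a(1-\vartheta)^b}{a+b+1}.$$

Hence, for every transition kernel $P$ of order $k$,

$$\nu(x_{1:T})\ge2^{-2k-1}(T+1)^{-2^k}\prod_{k<t\le T}P(x_t\mid x_{t-k:t-1}).$$

For a Markov source of order $k$, it follows that $D_T(\mu\|\nu)\le2k+1+2^k\log(T+1)$. Part (a) now follows from (3) and (6).

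For a stationary source, let $e_k$ be the conditional entropy of $X_{k+1}$ given $X_{1:k}$. The sequence $e_k$ decreases to a limit $e_\infty$, and $\mathrm{Ent}_T(\mu)\ge Te_\infty$. Taking $P$ to be the order-$k$ conditional of $\mu$ gives $\limsup_TD_T/T\le e_k-e_\infty$ for every $k$. Thus $D_T=o(T)$. Part (b) follows from (3), (6) and $\mathrm{Ent}_T(\mu)\le T$. □

### B.3 Proof of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Apply Lemma A.3 with $m:=\lfloor1/w\rfloor-1\ge1/(3w)$ false models, all of weight $w$. Since all weights are equal, condition (1) does not depend on $\lambda$.

**Part (a).** The supermartingale $1/Z_n$ converges almost surely to a finite limit $1/Z_\infty$. Conditional Fatou gives $\mathbb E[1/Z_\infty\mid X_{1:n}]\le1/Z_n$. By Jensen's inequality, $\mathbb E\log Z_\infty\ge D_n$ for every $n$.

If $C+D_\infty\ge1$, take every base equal to $\mu$. Then (8) gives $N_{\rm bad}\ge m(C+\log Z_\infty)$ almost surely, so $\mathbb EN_{\rm bad}\ge m(C+D_\infty)$.

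If $C+D_\infty<1$, take every base equal to $\nu$. Almost surely all prefixes have positive $\nu$-probability, and (8) gives $N_{\rm bad}\ge m$.

In both cases $\mathbb EN_{\rm bad}\ge m(1+C+D_\infty)/2$. Dividing by 9 proves (a).

**Part (b).** Take every base equal to $\mu$, and fix $0<d'<d$. Almost surely there is a finite $c'\ge0$ with $\log Z_n\ge d'n-c'$ for all $n$. If all prefixes shorter than $T$ are bad, there are $T$ bad prefixes. Otherwise, let $n<T$ be the length of the last one that is not bad. By (8), the number of bad prefixes shorter than $T$ is at least

$$m(d'n-c')+(T-1-n)\ge\min\{1,md'\}\,(T-1)-mc'.$$

Divide by $9T$, let $T\to\infty$, and then let $d'\uparrow d$. □

*Proof of Proposition 4.3.* Let $\nu$ be the fair coin, with weight $w=1/3$.

**Case 1: The schedule is bounded by some $\lambda$.** Take $\mu=\mu^p$ with $p_k$ proportional to $k^{-3}$. Then $D_\infty\le\sum_kp_k\log(2^kp_k)\le\sum_kkp_k<\infty$, while $B^\infty_{1,\lambda}\ge\sup_kp_k2^{k/\lambda}=\infty$. The proof of Proposition 3.1(b) applies to every schedule with values in $[1,\lambda]$, and gives $S_\infty=\infty$.

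**Case 2: The schedule is unbounded.** Take $\mu=\nu$. Apply Lemma A.3 with $C=0$ and one false model of weight $2/3$ and base $\nu$. If $N_{\rm bad}$ were finite, (8) would give $N_{\rm bad}>\lambda(t)$ for all large $t$, which is impossible. Hence $\Sigma_\infty=\infty$ on every sequence. □
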